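\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Finite bisimulations of symbolic control loops]{Symbolic control loops around exponentially incrementally stable plants have finite bisimulations for almost every quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A symbolic controller has finitely many states, but its plant does not, and the closed loop can be aperiodic or chaotic even if the plant is incrementally stable. In this paper we show that this is exceptional. We consider a sampled nonlinear plant, without exogenous inputs, in feedback with a deterministic finite controller through a quantizer of precision $\theta$. Fix an exponentially incrementally stable plant, a sampling time and a countable set of input values. We first prove that for all $\theta$ outside a set of packing dimension zero, and for all such controllers at once, the loop started in a bounded set has a finite exact bisimulation with respect to its digital signals. Its runs converge to finitely many limit cycles, whose digital signals persist under small perturbations. We then determine the rates $\beta$ of incremental convergence that guarantee these conclusions for almost every $\theta$. They are exactly those with $\sum_\ell \ell^{-2}\log^+(1/\beta(\ell))=\infty$; necessity is shown with continuous discrete--time plants. An on--the--fly algorithm for computing the limit cycles is analysed. An example gives an oscillatory specification that can be implemented with arbitrary precision, but only at exceptional quantizations.
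\end{abstract}

\maketitle

\section{Introduction}

The formal approach to embedded control rests on replacing a continuous or hybrid system by an equivalent finite one. Exact finite bisimulations are known for timed automata and o--minimal hybrid systems \cite{AHLP}, and for controllable linear systems with suitably adapted partitions \cite{TP}. They cannot be expected in general: basic questions are undecidable for piecewise affine maps \cite{BBKPT} and for linear predictive control loops \cite{Lof}. Weaker relations have therefore been studied. Incrementally stable nonlinear systems \cite{Ang} admit finite models in the sense of approximate bisimulation \cite{GP,PGT}. One--sided abstractions need no stability \cite{RWR}, and they are complete when a robustness margin is assumed \cite{Liu}. Margins of symbolic controllers have recently been computed in \cite{AGS}.

Pola, Borri and Di Benedetto \cite{PBD} used approximately bisimilar models to design a finite controller that makes a plant follow an infinite--state specification, given by a differential equation. They assume that both the plant and the specification are incrementally stable. This leaves open how much infinite--state behaviour such a loop is able to produce. The answer is not evident, because only the controller is finite. The plant stores its whole input history at finer and finer scales, and a quantizer threshold can report these scales back to the controller. A stable first--order plant and one comparator can generate an irrational rotation \cite{BC}, and affine contractions switched by a polyhedral partition can have positive entropy \cite{KR}.

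In this paper we answer the question for all but a negligible set of quantization parameters $\theta$. The controllers are deterministic and there are no exogenous inputs. The sampling time and a countable set of input values are fixed independently of $\theta$.
\begin{itemize}
\item For an exponentially incrementally stable plant there is one set of packing dimension zero outside which \emph{every} finite controller yields, on bounded sets, a loop with a finite exact bisimulation of its digital signals. The loop has finitely many limit cycles, which attract all runs. Its long--run digital behaviour has a positive robustness margin, although none is assumed (Theorem \ref{main}).
\item For a general rate $\beta$ of incremental convergence, the same holds for almost every $\theta$ if $\sum_\ell \ell^{-2}\log^+(1/\beta(\ell))=\infty$. For every other rate, it fails on a whole interval of $\theta$ for some continuous discrete--time plant in $\mathbb R^3$ (Theorem \ref{sharp}).
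\end{itemize}
Under this rate condition, a typical loop can thus be approximately bisimilar to a specification only if the specification is itself approximately bisimilar to a finite deterministic system.

In the theory of dynamical systems, loops of this kind appear as piecewise contractions, and their typical periodicity has been studied for two decades. It was established for classes of interval maps in \cite{Bre,NPR} and for planar piecewise similarities in \cite{BD}. Exceptional sets of Hausdorff dimension zero were obtained for piecewise affine interval maps in \cite{LN,Gai}. In higher dimension, the work in \cite{JL} proves topological genericity for piecewise injective maps. The work in \cite{GaP}, which is the closest to ours, gives criteria for almost sure periodicity of locally bi--Lipschitz families, and verifies them for affine maps on generic polyhedral partitions. Corollary \ref{pc} covers arbitrary contractions of a compact metric space and arbitrary H\"older switching functions, with only the thresholds varied. To our knowledge, this generality and the sharp rate condition are new.

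A common route to such results is to bound the number of itineraries subexponentially and then apply the Borel--Cantelli lemma. By \cite{KR}, no such bound holds in general. We use a different observation. A long word that can be continued in two ways locates $\theta$ very precisely. Hence different values of $\theta$ cannot share their branching words, and resolving $\theta$ more finely uses up part of a finite entropy budget. The role of branching words goes back to Morse and Hedlund \cite{MH}. Spending entropy across scales is in the spirit of Tao's entropy decrement argument \cite{Tao} and of the counting in \cite{BQ}. Words of past signals are used as symbolic states in \cite{MR,LGG}. The notation is collected in the Appendix.

\section{Preliminary Definitions}

\subsection{Plants}\label{plants}

We work with the following class of sampled plants.

\begin{definition}\label{plant}
A \emph{plant} is a triple $(X,U,F)$, where $(X,d)$ is a nonempty compact metric space, $U$ is a finite set of inputs and $F_u:X\to X$ is continuous for each $u\in U$. For a word $w=u_0\cdots u_{\ell-1}$ we set $F_w=F_{u_{\ell-1}}\circ\cdots\circ F_{u_0}$. A \emph{memory bound} is a positive nonincreasing sequence $\beta(0),\beta(1),\ldots$ tending to $0$ such that
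\[
\diam F_w(X)\le\beta(|w|)\qquad\text{for every word }w.
\]
It is \emph{exponential} if $\beta(\ell)=Ke^{-\alpha\ell}$ with $K\ge1$ and $\alpha>0$.
\end{definition}

We say that $\beta$ satisfies the \emph{rate condition} if
\begin{equation}\label{rate}
\sum_{\ell\ge1}\frac{1}{\ell^{2}}\log^+\frac1{\beta(\ell)}=\infty,
\qquad\text{equivalently}\qquad
\sum_{j\ge0}2^{-j}\log^+\frac1{\beta(2^j)}=\infty .
\end{equation}
The two forms agree because $\beta$ is monotone. The condition holds for exponential bounds and for decay like $e^{-\ell/\log\ell}$. It fails for decay like $e^{-\ell/\log^2\ell}$.

Plants arise from differential equations as follows. Let $\dot x=f(x,u)$ be a forward complete control system in $\mathbb R^n$ that admits piecewise constant inputs. We call it \emph{incrementally stable} if there is a $\mathcal{KL}$ function $\beta_p$ such that any two trajectories with the same input satisfy
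\begin{equation}\label{inc}
\|x(t)-x'(t)\|\le\beta_p(\|x(0)-x'(0)\|,t),\qquad t\ge0 .
\end{equation}
This is implied by the $\delta$--ISS property \cite{Ang} assumed in \cite{PBD}. Fix a sampling time $\tau>0$ and a finite set $U$ of input values. Let $F_u$ be the time--$\tau$ map under the constant input $u$.

Choose $k\ge1$ with $\beta_p(1,k\tau)\le1/2$. Cutting the segment from $0$ to $x$ into pieces of length at most one gives $\|F_w(x)-F_w(0)\|\le(\|x\|+1)/2$ for each of the finitely many words $w$ of length $k$. Hence the set reachable from a ball is bounded. Its closure $X$ is compact and invariant, and $(X,U,F)$ is a plant with memory bound $\beta(\ell)=\beta_p(\diam X,\ell\tau)$.

\subsection{Systems}

All the transition systems that we compare are deterministic and autonomous. A \emph{system} is a tuple $S=(Y,Y_0,\Psi,H)$. It consists of a set of states $Y$, a set of initial states $Y_0\subseteq Y$, a map $\Psi:Y\to Y$, and an output map $H$ with values in a metric space. It is \emph{finite} if $Y$ is finite. A \emph{run} is a sequence with $y_{k+1}=\Psi(y_k)$ for $k\ge0$.

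\begin{definition}
Let $S_1$ and $S_2$ have the same output space. We write $S_1\preceq_\varepsilon S_2$ if for every run of $S_1$ from an initial state there is a run of $S_2$ from an initial state whose output stays within distance $\varepsilon$ at all times. The systems are \emph{$\varepsilon$--bisimilar}, written $S_1\cong_\varepsilon S_2$, if also $S_2\preceq_\varepsilon S_1$. For $\varepsilon=0$ they are \emph{exactly bisimilar}.
\end{definition}

For deterministic systems these are the notions of \cite{GP,PBD}: the required relation consists of the pairs of states whose future outputs stay $\varepsilon$--close.

\section{Problem Statement}\label{statement}

A \emph{sensor} for a plant is a family of $1$--Lipschitz functions $g_1,\ldots,g_s:X\to\mathbb R$, with $s\ge1$. Its reading at the parameter $\theta\in\mathbb R$ is
\[
\sigma_\theta(x)=\big(\sgn(g_i(x)-\theta)\big)_{i=1}^s\in\{-1,0,1\}^s .
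\]

\begin{definition}
A \emph{controller} is a triple $C=(Z,\lambda,\kappa)$, where $Z$ is a nonempty finite set and $\lambda:A\to Z$, $\kappa:A\to U$ are maps on the alphabet $A=Z\times\{-1,0,1\}^s$. The \emph{loop} at $\theta$ evolves on $X\times Z$ by
\begin{equation}\label{loop}
a_k=(z_k,\sigma_\theta(x_k)),\qquad x_{k+1}=F_{\kappa(a_k)}(x_k),\qquad z_{k+1}=\lambda(a_k).
\end{equation}
The sequence $a_0a_1\cdots$ is the \emph{itinerary} of the run.
\end{definition}

Given a set of initial states, the loop defines two systems. The system $S^{d}_\theta$ has the digital output $a_k$, with the discrete metric. The system $S^{c}_\theta$ has the output $x_k$.

This model includes the scheme of \cite[Figure 1]{PBD}, made of a sampler, a uniform quantizer, a controller and a hold. The quantizer of precision $\theta>0$ reports, for each coordinate $x^{(j)}$ of the state, the integer $k$ with $(2k-1)\theta\le x^{(j)}<(2k+1)\theta$. Suppose that $\|x\|\le R$ on $X$ and that $\theta\ge\theta_0$, where $0<\theta_0\le1$. Take as sensor the finitely many functions
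\begin{equation}\label{quant}
x\mapsto x^{(j)}/(2k+1),\qquad 1\le j\le n,\quad |2k+1|\le(R+1)/\theta_0 .
\end{equation}
For $\|x\|\le R+1$ the output of the quantizer is a function of $\sigma_\theta(x)$, and this function does not depend on $\theta$. So every deterministic finite machine that reads the quantizer is a controller in our sense. We study this physical loop, and not the nondeterministic approximate composition by which it is represented in \cite{PBD}.

A \emph{$\nu$--perturbed run} is a sequence in $X\times Z$ that obeys (\ref{loop}) with two changes. We only require $d(x_{k+1},F_{\kappa(a_k)}(x_k))\le\nu$, and the $i$--th reading at time $k$ is $\sgn(g_i(x_k)+e_{k,i}-\theta)$ with $|e_{k,i}|\le\nu$. This covers disturbances, measurement errors and small changes of $\theta$.

\begin{definition}\label{regular}
The loop of a plant with memory bound $\beta$ is \emph{regular} if there is an integer $M$ such that, for any choice of initial states:
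\begin{itemize}
\item[(i)] $S^d_\theta$ is exactly bisimilar to a system with at most $M$ states.
\item[(ii)] There are finitely many periodic runs, and $g_i\ne\theta$ along them for all $i$. For every run $(x_k,z_k)$ there is a periodic run $(\bar x_k,\bar z_k)$ with the same itinerary from time $M$ on, and $d(x_k,\bar x_k)\le\beta(k-M)$ for $k\ge M$.
\item[(iii)] For every $\varepsilon>0$, $S^c_\theta$ is $\varepsilon$--bisimilar to a finite system.
\item[(iv)] For some $\nu>0$, the itinerary of every $\nu$--perturbed run coincides from time $M$ on with that of an unperturbed periodic run.
\end{itemize}
\end{definition}

\begin{problem}\label{problem}
Given a plant with memory bound $\beta$ and a sensor, determine the size of the set of parameters $\theta$ at which some controller yields a loop that is not regular.
\end{problem}

\section{Finite Bisimulations of Symbolic Control Loops}

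We solve Problem \ref{problem} in three steps. In Section \ref{words} we attach a language to each $\theta$. In Section \ref{count} we show that this language stops branching unless $\theta$ lies in a small set. In Section \ref{back} we deduce regularity. Until Theorem \ref{main}, the plant, its memory bound, the sensor and the controller are fixed.

\subsection{From Trajectories to Words}\label{words}

Fix a point $x_*\in X$. For a word $v=a_0\cdots a_{\ell-1}$ over $A$, write $F_v$ for the map associated with the input word $\kappa(a_0)\cdots\kappa(a_{\ell-1})$. Set
\[
\hat g_i(v)=g_i(F_v(x_*)),\qquad
\Delta_i(v)=\big[\hat g_i(v)-\beta(|v|),\ \hat g_i(v)+\beta(|v|)\big].
\]
These intervals do not depend on $\theta$, and
\begin{equation}\label{pred}
g_i(F_v(x))\in\Delta_i(v)\qquad\text{for all }x\in X .
\end{equation}

\begin{definition}\label{adm}
A letter $a=(z,\sigma)$ is \emph{$\theta$--consistent} with a word $v$ if:
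\begin{itemize}
\item $v$ is empty, or $z$ is the image under $\lambda$ of the last letter of $v$;
\item $\sigma_i=\sgn(\hat g_i(v)-\theta)$ for every $i$ with $\theta\notin\Delta_i(v)$.
\end{itemize}
A word is \emph{$\theta$--admissible} if, in each of its factors of the form $va$, the letter $a$ is $\theta$--consistent with $v$. A word $v$ is \emph{$\theta$--ambiguous} if $\theta\in\Delta_i(v)$ for some $i$. The \emph{depth} $L(\theta)$ is the least $\ell\ge1$ such that no $\theta$--admissible word of length $\ell$ is $\theta$--ambiguous, and $L(\theta)=\infty$ if there is no such $\ell$. The \emph{exceptional set} is
\[
E_C=\{\theta\in\mathbb R: L(\theta)=\infty\}.
\]
\end{definition}

Factors of admissible words are admissible. By (\ref{pred}), every finite factor of an itinerary is admissible, so there are admissible words of every length. Exactly one letter is consistent with a nonempty word that is not ambiguous.

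For a fixed word, admissibility and ambiguity are closed conditions on $\theta$. For instance, the requirement on a letter with $\sigma_i=1$ is $\theta\le\max\Delta_i(v)$. Since there are finitely many words of each length, the sets $\{\theta:L(\theta)>\ell\}$ and $E_C$ are closed.

For an interval $I$, let $\mathcal L_I$ be the set of words that are $\theta$--admissible for some $\theta\in I$. Let $N_I(\ell)\ge1$ be the number of words of length $\ell$ in $\mathcal L_I$. We say that $v$ \emph{points at} $I$ if $\Delta_i(v)\cap I\ne\varnothing$ for some $i$.

\begin{lemma}\label{branch}
If $v$ is nonempty, $a\neq a'$ and $va,va'\in\mathcal L_I$, then $v$ points at $I$.
\end{lemma}

\begin{proof}
Otherwise, for each $i$ the interval $I$ lies entirely on one side of $\Delta_i(v)$. The unique letter that is $\theta$--consistent with $v$ is then the same for all $\theta\in I$.
\end{proof}

\subsection{Counting at the Symbolic Layer}\label{count}

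Fix a half--open interval $\Theta$ of length one. For $j\ge0$ set
\[
\rho_j=\min\{1,2^{\lceil\log_2\beta(2^j)\rceil}\},
\]
so that $\rho_j\le2\beta(2^j)$. Divide $\Theta$ into half--open intervals of length $\rho_j$, called the \emph{cells of level $j$}. The only cell of level $-1$ is $\Theta$. The partitions are nested, so the cells form a tree; cells of different levels are distinct nodes even when they coincide as sets. We denote by $I_j(\theta)$ the cell of level $j$ that contains $\theta$.

Either $\rho_j=1$ or $\rho_j\ge\beta(2^j)$. In both cases,
\begin{equation}\label{three}
\text{a word of length at least $2^j$ points at no more than $3s$ cells of level $j$.}
\end{equation}
A cell of level $j\ge0$ is \emph{active} if it contains a point $\theta$ with $L(\theta)>2^j$. For $j\ge1$, the parent of an active cell is active.

The next inequality is the central estimate. Each term on its left--hand side is trivially at most $N_J(\ell)^2$. The point is that the whole sum obeys almost the same bound, however many terms it has.

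\begin{lemma}\label{key}
Let $j\ge0$, let $\ell=2^j$, and let $J$ be a cell of level $j-1$. Then
\[
\sum_{I}N_I(2\ell)\le 6s\,\ell\,N_J(\ell)^2,
\]
where $I$ ranges over the active cells of level $j$ contained in $J$.
\end{lemma}

\begin{proof}
Put $N=N_J(\ell)$. An active cell $I\subseteq J$ contains a $\theta$ for which some word of length $\ell$ is both admissible and ambiguous. This word belongs to $\mathcal L_J$ and points at $I$. By (\ref{three}), there are at most $3sN$ such cells.

We count the pairs $(I,vw)$, where $I\subseteq J$ is active of level $j$, $|v|=|w|=\ell$ and $vw\in\mathcal L_I$. Both $v$ and $w$ belong to $\mathcal L_J$. There are two kinds of pairs.

In the first kind, $w$ is the only word of length $\ell$ with $vw\in\mathcal L_I$. Such a pair is determined by $I$ and $v$, so there are at most $3sN^2$ of them.

In the second kind, $vw'\in\mathcal L_I$ for some $w'\ne w$ of length $\ell$. The longest common prefix of $vw$ and $vw'$ has length between $\ell$ and $2\ell-1$, and it points at $I$ by Lemma \ref{branch}. There are at most $N^2$ choices for $vw$. For each of them there are $\ell$ choices for this prefix, and then at most $3s$ choices for $I$ by (\ref{three}).

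The total is at most $3s(1+\ell)N^2\le6s\ell N^2$.
\end{proof}

We use Lemma \ref{key} to distribute a unit mass down the tree. The root has mass $m(\Theta)=1$, and inactive cells of level $j\ge0$ have mass $0$. An active cell $I$ of level $j$ with parent $J$ has mass
\begin{equation}\label{mass}
m(I)=m(J)\,\frac{N_I(2^{j+1})}{6s\,2^j\,N_J(2^j)^2}>0 .
\end{equation}
By Lemma \ref{key}, the children of a cell have total mass at most that of the cell. Hence any family of cells, none of which is an ancestor of another, has total mass at most $1$. Define
\[
B=4\log(12s|A|).
\]

\begin{lemma}\label{budget}
If $\theta\in\Theta$, $q\ge0$ and $L(\theta)>2^q$, then
\[
\sum_{j=0}^{q}2^{-j}\log\frac1{m(I_j(\theta))}\le B .
\]
\end{lemma}

\begin{proof}
The cells $I_j=I_j(\theta)$ are active for $0\le j\le q$. For $-1\le j\le q$ put
\[
b_j=-\log m(I_j)\ge0,\qquad h_j=2^{-j}\log N_{I_j}(2^{j+1})\ge0 .
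\]
Then $b_{-1}=0$ and $h_{-1}\le2\log|A|$. Taking logarithms in (\ref{mass}) gives
\[
2^{-j}(b_j-b_{j-1})=2^{-j}\log(6s\,2^j)+h_{j-1}-h_j .
\]
Sum over $0\le j\le q$. Since $\sum_{j\ge0}2^{-j}=\sum_{j\ge0}j2^{-j}=2$, the right--hand sides add up to at most $2\log(6s)+2\log2+2\log|A|=B/2$. The left--hand sides add up to
\[
\sum_{j=0}^{q-1}2^{-j-1}b_j+2^{-q}b_q\ \ge\ \frac12\sum_{j=0}^q2^{-j}b_j .\qedhere
\]
\end{proof}

We can now estimate the exceptional set.

\begin{theorem}\label{small}
If $\beta$ satisfies the rate condition (\ref{rate}), then the closed set $E_C$ has Lebesgue measure zero. If $\beta(\ell)=Ke^{-\alpha\ell}$ is exponential, then $E_C$ has packing dimension zero. In this case, for every $\delta\in(0,1)$ the bound
\begin{equation}\label{tail}
L(\theta)\le(12s|A|)^{6/\alpha}\max\Big\{1,\ \frac4\alpha\log\frac{2K}\delta\Big\}
\end{equation}
holds in each unit interval outside a set of measure at most $\delta$.
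\end{theorem}

\begin{proof}
It suffices to work in $\Theta$. Let $\delta\in(0,1)$, and call a cell $I$ \emph{heavy} if its length is less than $\delta\,m(I)$. The heavy cells that have no heavy ancestor cover all heavy cells, and their total mass is at most $1$. So the union of the heavy cells has measure at most $\delta$.

Let $\theta$ lie in no heavy cell. Then $m(I_j(\theta))\le\min\{1,2\beta(2^j)/\delta\}$ for all $j\ge0$. By Lemma \ref{budget},
\begin{equation}\label{impl}
L(\theta)>2^q\quad\Longrightarrow\quad\sum_{j=0}^q2^{-j}\log^+\frac{\delta}{2\beta(2^j)}\le B .
\end{equation}
Under (\ref{rate}) the sum tends to infinity with $q$, so $L(\theta)<\infty$. Thus $E_C\cap\Theta$ has measure at most $\delta$ for every $\delta$.

Now let $\beta(\ell)=Ke^{-\alpha\ell}$. Let $j_0\ge0$ be the least integer with $\alpha2^{j_0}\ge2\log(2K/\delta)$. Each term of (\ref{impl}) with $j\ge j_0$ is at least $\alpha/2$. The sum therefore exceeds $B$ for $q=j_0+\lfloor2B/\alpha\rfloor$, and $L(\theta)\le2^{j_0}2^{2B/\alpha}$. The factor $2^{j_0}$ is at most the maximum in (\ref{tail}), and $2^{2B/\alpha}\le(12s|A|)^{6/\alpha}$. This proves (\ref{tail}).

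Finally, fix $\eta>0$. For $\theta\in E_C\cap\Theta$ the series in Lemma \ref{budget} converges, so its terms tend to $0$. Hence $E_C\cap\Theta$ is the union over $k\ge0$ of the sets
\[
E_k=\{\theta\in E_C\cap\Theta:\ m(I_j(\theta))\ge e^{-\eta2^j}\text{ for all }j\ge k\}.
\]
For $j\ge k$, the set $E_k$ is covered by at most $e^{\eta2^j}$ cells of level $j$. Given a small $r>0$, choose $j$ with $\rho_j\le r<\rho_{j-1}$. Then $\log(1/r)\ge\alpha2^{j-1}-\log(2K)$, and $E_k$ is covered by at most $e^{\eta 2^j}$ intervals of length $r$. So $E_k$ has upper box dimension at most $2\eta/\alpha$. The packing dimension of $E_C\cap\Theta$ is thus at most $2\eta/\alpha$, and $\eta$ is arbitrary.
\end{proof}

\subsection{From Words to Trajectories}\label{back}

Finite depth keeps the runs away from the thresholds after a transient. That such a separation leads to periodicity is a standard principle for piecewise contractions, see e.g.\ \cite{BD,JL}. We prove the version that we need.

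\begin{theorem}\label{structure}
If $L=L(\theta)<\infty$, then the loop at $\theta$ is regular, with $M=|A|^L$.
\end{theorem}

\begin{proof}
Call a sequence $a_0a_1\cdots$ \emph{locally admissible} if all its factors of length $L+1$ are $\theta$--admissible. In such a sequence each window $a_{k-L}\cdots a_{k-1}$ is admissible, hence not ambiguous, and so it determines $a_k$. There are therefore at most $M$ locally admissible sequences. In each of them, two of the windows starting at times $0,\ldots,M$ coincide. So the sequence is periodic from time $M$ on, with some period $T$.

Take such a sequence and any $x_0\in X$, and put $x_{k+1}=F_{\kappa(a_k)}(x_k)$. For $k\ge M$ and $j\ge0$, both $x_k$ and $x_{k+jT}$ lie in $F_v(X)$ with $v=a_M\cdots a_{k-1}$. Thus $d(x_k,x_{k+jT})\le\beta(k-M)$. Applied at later and later times, this shows that $(x_{k+jT})_j$ is a Cauchy sequence. Its limit $\bar x_k$ satisfies
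\begin{equation}\label{limit}
\bar x_{k+T}=\bar x_k,\qquad \bar x_{k+1}=F_{\kappa(a_k)}(\bar x_k),\qquad d(x_k,\bar x_k)\le\beta(k-M).
\end{equation}
For $k\ge M+L$ we have $\bar x_k\in F_v(X)$ with $v=a_{k-L}\cdots a_{k-1}$, and $v$ is not ambiguous. By (\ref{pred}), $g_i(\bar x_k)\ne\theta$ for all $i$, and $\sigma_\theta(\bar x_k)$ is the reading recorded in $a_k$. By consistency, the controller states recorded in the letters follow $\lambda$. Extending periodically to all $k\ge0$, we conclude:
\begin{itemize}
\item[($*$)] every locally admissible sequence coincides from time $M$ on with the itinerary of a periodic run along which $g_i\neq\theta$ for all $i$.
\end{itemize}
We now check the four properties in Definition \ref{regular}.

(i) Itineraries are locally admissible, so there are at most $M$ of them. Take them as states, with the shift as transition map and the first letter as output. Take as initial states the itineraries of the initial states of the loop. This system is exactly bisimilar to $S_\theta^d$.

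(ii) Two periodic runs with the same itinerary are within $\beta(k)$ of each other at time $k$, so they are equal. Hence there are at most $M$ periodic runs. The remaining claims follow from ($*$) and (\ref{limit}), applied to the itinerary and the initial point of the given run.

(iii) Choose $k_\varepsilon\ge M$ with $\beta(k_\varepsilon-M)\le\varepsilon$, and a finite $\varepsilon$--net of $X$. In each run from an initial state, replace $x_k$ by a nearest point of the net for $k<k_\varepsilon$, and by $\bar x_k$ for $k\ge k_\varepsilon$. Finitely many sequences arise, and all are eventually periodic. They are the initial states of a finite system whose states are their shifts and whose output is the first term. This system is $\varepsilon$--bisimilar to $S^c_\theta$.

(iv) There are finitely many intervals $\Delta_i(v)$ with $|v|\le L$. Let $\gamma>0$ be smaller than the distance from $\theta$ to each of those that do not contain $\theta$. By uniform continuity of the maps $F_u$, there is $\nu>0$ such that every $\nu$--perturbed run satisfies
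\[
d(x_k,F_v(x_{k-\ell}))+\nu\le\gamma\qquad\text{for } v=a_{k-\ell}\cdots a_{k-1},\quad 0\le\ell\le\min\{k,L\}.
\]
By (\ref{pred}), the measured value $g_i(x_k)+e_{k,i}$ is within $\gamma$ of $\Delta_i(v)$. So $a_k$ is $\theta$--consistent with $v$. The itinerary is therefore locally admissible, and ($*$) applies.
\end{proof}

Up to renaming their states, there are countably many controllers. Under the rate condition, the set in Problem \ref{problem} is therefore null, and it has packing dimension zero if $\beta$ is exponential. For differential equations and uniform quantizers we obtain the main result of the paper.

\begin{theorem}\label{main}
Let $\dot x=f(x,u)$ be incrementally stable in the sense of (\ref{inc}), and suppose that
\begin{equation}\label{intcond}
\int_1^\infty\frac1{t^2}\log^+\frac1{\beta_p(r,t)}\,dt=\infty\qquad\text{for every }r>0 .
\end{equation}
Fix a sampling time $\tau>0$ and a countable set $V$ of input values. There is a set $E\subset(0,\infty)$ of Lebesgue measure zero with the following property. For every $\theta\in(0,\infty)\setminus E$, every deterministic finite controller that reads the uniform quantizer of precision $\theta$ and uses finitely many inputs from $V$, and every bounded set $X_0\subset\mathbb R^n$, the loop is regular on a compact invariant set containing $X_0$.

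If each function $\beta_p(r,\cdot)$ is bounded by a decaying exponential, then $E$ can be chosen of packing dimension zero.
\end{theorem}

\begin{proof}
For a finite set $U\subseteq V$ and an integer $k\ge1$, consider the plant of Section \ref{plants} generated by the ball of radius $k$ about the origin. Equip it with the sensor (\ref{quant}) for $\theta_0=1/k$. Its memory bound satisfies (\ref{rate}), by (\ref{intcond}) and monotonicity. Under the last hypothesis it can be taken exponential.

Let $E$ be the union of the sets $E_C\cap(0,\infty)$ over all $U$, $k$ and $C$. This union is countable, so Theorem \ref{small} gives the claims on its size. Given $\theta\notin E$, a controller and $X_0$, choose $k$ such that $\theta\ge1/k$ and $X_0$ lies in the ball of radius $k$. Theorem \ref{structure} then applies.
\end{proof}

The consequence for infinite--state specifications is the following. Let $Q$ be a forward complete autonomous differential equation in $\mathbb R^n$, with a set of initial states. Let $S_\tau(Q)$ be the system defined by its time--$\tau$ map, with the state as output.

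\begin{corollary}\label{spec}
Consider a loop as in Theorem \ref{main}, with $\theta\notin E$.
\begin{itemize}
\item[(i)] If a run stays within $\varepsilon$ of a sampled trajectory $(q_k)$ of $Q$, then there is a periodic sequence $(\bar x_k)$ with $\limsup_k\|q_k-\bar x_k\|\le\varepsilon$.
\item[(ii)] If $S^c_\theta\cong_\varepsilon S_\tau(Q)$, then $S_\tau(Q)$ is $\varepsilon'$--bisimilar to a finite system for every $\varepsilon'>\varepsilon$.
\end{itemize}
\end{corollary}

\begin{proof}
Combine properties (ii) and (iii) of Definition \ref{regular} with the triangle inequality.
\end{proof}

We close this section with the statement for piecewise contractions.

\begin{corollary}\label{pc}
Let $F_u$, $u\in U$, be finitely many contractions of a compact metric space $X$. Let $g_1,\ldots,g_s$ be H\"older functions on $X$, and let $\kappa:\{-1,0,1\}^s\to U$. For $\vartheta\in\mathbb R^s$, consider the map
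\[
x\mapsto F_{\kappa(\sigma)}(x),\qquad \sigma=\big(\sgn(g_i(x)-\vartheta_i)\big)_{i=1}^s .
\]
For all $\vartheta$ outside a closed Lebesgue null set, this map has finitely many periodic orbits, and every orbit converges to one of them. The null set meets each line parallel to $(1,\ldots,1)$ in a set of packing dimension zero.
\end{corollary}

\begin{proof}
Replace $d$ by $c\,d^{\,a}$, with $a\in(0,1]$ and $c>0$ chosen so that all $g_i$ are $1$--Lipschitz. The plant then has an exponential memory bound. Take $Z$ to be a single point, and use $\vartheta_i$ in place of $\theta$ for the $i$--th function in Definition \ref{adm}. As before, the set of $\vartheta$ of infinite depth is closed. Its trace on the line $\theta\mapsto\vartheta+\theta(1,\ldots,1)$ is the set $E_C$ of the sensor $(g_i-\vartheta_i)_i$. The result follows from Theorems \ref{small} and \ref{structure} and from Fubini's theorem.
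\end{proof}

\section{Necessity of the Rate Condition}

We now show that (\ref{rate}) cannot be weakened within the class of Definition \ref{plant}. If the plant forgets slowly enough, the loop can circulate all the binary digits of $\theta$ in its input sequence, and use them to stay close to the threshold. The sequences below are modelled on Toeplitz sequences \cite{JK}.

\begin{theorem}\label{sharp}
Let $\beta$ be a positive nonincreasing sequence that tends to $0$ and violates (\ref{rate}). There are a plant with $X\subset\mathbb R^3$, four inputs and memory bound $\beta$, a memoryless controller reading the uniform quantizer, and a constant $c>0$, such that for every precision $\theta\in[1,1+c]$ some run has an input sequence that is not eventually periodic. None of these loops is regular.
\end{theorem}

\begin{proof}
\emph{Step 1: the input sequences.} Put $k_j=\lceil\log_2^+(1/\beta(2^{j+2}))\rceil$. Since (\ref{rate}) fails, there is $j_0\ge0$ with $\sum_{j\ge j_0}k_j2^{-j}\le1$. For $j=j_0,j_0+1,\ldots$ in turn, choose $k_j$ residue classes modulo $2^j$ that are disjoint from each other and from the classes already chosen. This is possible because the earlier classes occupy $\sum_{j_0\le i<j}k_i2^{j-i}\le2^j-k_j$ residues. List the classes in this order as $R_1,R_2,\ldots$. The list is infinite because $\beta\to0$.

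Let $U=\{0,1\}^2$. For a binary sequence $e=(e_1,e_2,\ldots)$ and $k\in\mathbb Z$, define $y^e_k\in U$ as follows. Its first component is the parity of the $2$--adic valuation $v_2(3k+1)$. Its second component is $e_p$ if $k\in R_p$, and $0$ if $k$ lies in none of the classes. Let $\omega(e,k)=\cdots y^e_{k-2}y^e_{k-1}$ be the past at time $k$. We claim:
\begin{itemize}
\item[($**$)] if $\omega(e,k)$ and $\omega(e',k')$ have a common suffix of length $2^{j+1}$, then $k\equiv k'\pmod{2^j}$, and $e_p=e'_p$ for every class $R_p$ of modulus at most $2^j$.
\end{itemize}
Indeed, suppose that $i=v_2(k-k')<j$. For some $t$ with $1\le t\le2^{i+2}\le2^{j+1}$ we have $3(k-t)+1\equiv2^{i+1}\pmod{2^{i+2}}$. This number has valuation $i+1$, whereas $3(k'-t)+1$ has valuation $i$. So the two pasts differ $t$ steps back, a contradiction. Hence $k\equiv k'\pmod{2^j}$. If $R_p$ has modulus at most $2^j$, then $k-t$ and $k'-t$ both lie in $R_p$ for some $1\le t\le2^j$, and so $e_p=e'_p$.

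By ($**$), an eventual period of $(y^e_k)_{k\ge0}$ would be divisible by every power of $2$. So this sequence is not eventually periodic.

\emph{Step 2: reading $\theta$ from the past.} Let $\Omega$ be the set of left--infinite sequences over $U$. For $\omega\ne\omega'$ set $d_\Omega(\omega,\omega')=\beta(\ell)/2$, where $\ell$ is the length of their longest common suffix. This is an ultrametric that induces the product topology. Put
\[
c=\tfrac12\min\{1,\beta(2^{j_0+1})\},\qquad\theta(e)=1+c\sum_{p\ge1}e_p2^{-p}.
\]
The numbers $\theta(e)$ fill $[1,1+c]$. We check that
\[
|\theta(e)-\theta(e')|\le d_\Omega(\omega(e,k),\omega(e',k')).
\]
Let $\ell$ be the length of the longest common suffix of the two pasts. If $\ell<2^{j_0+1}$, the left--hand side is at most $c\le\beta(\ell)/2$. If $2^{j+1}\le\ell<2^{j+2}$ with $j\ge j_0$, then $e$ and $e'$ agree in at least their first $k_j$ digits by ($**$). The left--hand side is then at most $c\,2^{-k_j}\le\beta(2^{j+2})/2\le\beta(\ell)/2$. If the pasts are equal, then $e=e'$.

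Thus $\omega(e,k)\mapsto\theta(e)$ is well defined and $1$--Lipschitz. The formula
\[
G(\omega)=\inf_{e,k}\{\theta(e)+d_\Omega(\omega,\omega(e,k))\}
\]
extends it to a $1$--Lipschitz function on $\Omega$.

\emph{Step 3: predicting the next input.} For $i=1,2$, let $D_i$ be the nonempty set of pasts $\omega(e,k)$ such that the $i$--th component of $y^e_k$ is $0$. Define the $2$--Lipschitz functions
\[
\Phi_i(\omega)=G(\omega)-d_\Omega(\omega,D_i).
\]
If the $i$--th component of $y_k^e$ is $0$, then $\Phi_i(\omega(e,k))=\theta(e)$.

Suppose that this component is $1$. For $i=1$, it is determined by $k$ modulo $2^{v_2(3k+1)+1}$. For $i=2$, we have $k\in R_p$ and $e_p=1$ for some $p$. In both cases ($**$) shows that the $i$--th component of $y^{e'}_{k'}$ is also $1$ whenever $\omega(e',k')$ is close enough to $\omega(e,k)$. So $\omega(e,k)$ has positive distance from $D_i$. Altogether,
\begin{equation}\label{next}
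\Phi_i(\omega(e,k))<\theta(e)\iff\text{the $i$--th component of $y^e_k$ is }1 .
\end{equation}

\emph{Step 4: the plant.} Since (\ref{rate}) fails, $\log^+(1/\beta(\ell))=o(\ell)$. So there is $c'>0$ with $c'8^{-\ell}\le\beta(\ell)$ for all $\ell$. Number the inputs by a bijection $\iota:U\to\{0,1,2,3\}$, and put $\Phi_3(\omega)=c'\sum_{t\ge1}8^{-t}\iota(\omega_{-t})$. This function is continuous and injective. Hence $\Phi=(\Phi_1,\Phi_2,\Phi_3)$ is a homeomorphism from $\Omega$ onto a compact set $X\subset\mathbb R^3$.

Define the continuous maps $F_u(\Phi(\omega))=\Phi(\omega u)$. Each $\Phi_i$ varies by at most $\beta(\ell)$ over the pasts with a given suffix of length $\ell$. So $\beta$ is a memory bound.

The controller sets the $i$--th component of the input to $1$ if and only if $x^{(i)}<\theta$, that is, if and only if the quantizer reports a nonpositive integer for that coordinate. By (\ref{next}), for $\theta=\theta(e)$ the run from $\Phi(\omega(e,0))$ has the inputs $y^e_0,y^e_1,\ldots$. This sequence is not eventually periodic, so properties (i) and (ii) of Definition \ref{regular} both fail.
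\end{proof}

\section{Integrated Computation and Complexity Analysis}

The limit cycles can be computed without a grid on the state space. In keeping with the integrated approach of \cite{PBD}, the following procedure generates only the words that the plant and the controller jointly allow. We assume that $F_u$, $g_i$ and $\beta$ can be evaluated, and real numbers compared, exactly.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Set $\ell=1$, and let $W_1$ be the set of $\theta$--admissible letters.
\item While $W_\ell$ contains a $\theta$--ambiguous word, form the set $W_{\ell+1}$ of words $va$ such that $v\in W_\ell$, the letter $a$ is $\theta$--consistent with $v$, and the suffix of $va$ of length $\ell$ is in $W_\ell$. Then increase $\ell$ by one.
\item For each $v\in W_\ell$, let $a$ be the letter consistent with $v$. Draw an edge from $v$ to the suffix of $va$ of length $\ell$, if that suffix is in $W_\ell$. Return the cycles of this graph.
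\end{enumerate}

\begin{proposition}
Algorithm 1 terminates if and only if $\theta\notin E_C$. It then returns exactly the itineraries of the periodic runs, after at most $2|A|^{L(\theta)}$ one--step simulations of the plant.

Fix a plant with an exponential memory bound, a sensor and a controller, and draw $\theta$ uniformly from a unit interval. With probability at least $1-\delta$, the time and space used are bounded by a polynomial in $1/\delta$ whose degree depends only on $s$, $|A|$ and $\alpha$.
\end{proposition}

\begin{proof}
By induction, $W_\ell$ is the set of admissible words of length $\ell$. So step (2) ends exactly when $\ell=L(\theta)$. The cycles of the graph correspond to the periodic locally admissible sequences. By ($*$) in the proof of Theorem \ref{structure}, these are the itineraries of the periodic runs.

At most $\sum_{\ell=1}^{L(\theta)}|A|^\ell\le2|A|^{L(\theta)}$ words are stored, and $F_{va}(x_*)$ is obtained from $F_v(x_*)$ in one step. The last claim follows from (\ref{tail}).
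\end{proof}

For $\theta\notin E_C$, the algorithm thus settles exactly any $\omega$--regular property of the digital signals that ignores finite prefixes and is required of all runs, such as visiting a quantizer cell infinitely often. By Definition \ref{regular}(iv), a property verified in this way also holds under small perturbations.

\section{Example}

We show that the exceptional set can decide whether the design problem of \cite{PBD}, posed for the loop (\ref{loop}), has a solution. Consider the plant $\dot x=-x+u$ in $\mathbb R^3$, with $\tau=\log2$ and with $V$ the set of rational points of $[-3,3]^3$. Then $F_u(x)=(x+u)/2$. The specification is
\[
\dot q^{(1)}=-\omega q^{(2)},\qquad\dot q^{(2)}=\omega q^{(1)},\qquad\dot q^{(3)}=-q^{(3)},\qquad q(0)=(1,0,0),
\]
where $\gamma=\omega\tau/2\pi$ is irrational.

\subsection{Typical Quantizations}
Let $\theta$ lie outside the zero--dimensional set $E$ of Theorem \ref{main}. For every integer $T\ge1$, the values $q^{(1)}(jT\tau)=\cos(2\pi\gamma jT)$ accumulate at both $1$ and $-1$. By Corollary \ref{spec}(i), no run of any controller follows the specification with a precision better than $1$. This is the precision obtained by leaving the plant at the origin.

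\subsection{Exceptional Quantizations}
Let $0<\varepsilon<1$. Choose an integer $R\ge4\pi/\varepsilon$ and a rational $\eta\in(0,\varepsilon/2]$. For $z\in\mathbb Z/R\mathbb Z$, choose a rational point $c_z\in[-1,1]^2$ within $\varepsilon/2$ of $(\cos(2\pi z/R),\sin(2\pi z/R))$. Write $R\gamma=p+r$, with $p\in\mathbb Z$ and $r\in(0,1)$ irrational. As in the theory of contracted rotations \cite{BC,LN}, set
\[
\psi(\varphi)=\sum_{j\ge1}2^{-j}\lceil jr-\varphi\rceil,\qquad\varphi\in[0,1).
\]
This function takes values in $(0,2]$, and it is strictly decreasing because the fractional parts $\{jr\}$ are dense. A shift of the index gives
\[
\psi(\{\varphi+r\})=\tfrac12\psi(\varphi)+\lfloor\varphi+r\rfloor .
\]
Take $\theta=\eta\,\psi(1-r)$. The controller has states $z\in\mathbb Z/R\mathbb Z$. It sets $b=1$ if $x^{(3)}<\theta$ and $b=0$ otherwise, and applies
\[
z^+=z+p+b,\qquad u=(2c_{z^+}-c_z,\ 2\eta b).
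\]
Start from $z_0=0$ and $x_0=(c_0,\eta\psi(0))$. Since $\{kr\}\ne1-r$ for $k\ge0$, induction gives
\[
z_k=\lfloor kR\gamma\rfloor\bmod R,\qquad x_k=\big(c_{z_k},\ \eta\,\psi(\{kr\})\big).
\]
Hence $\|x_k-q(k\tau)\|\le\varepsilon$ for all $k$, that is, $S^c_\theta\preceq_\varepsilon S_\tau(Q)$ for this initial state. Every positive precision is thus attainable, but precisions below $1$ are attainable only for $\theta\in E$.

\section{Discussion}

We have shown that deterministic finite feedback around an incrementally stable plant has finite--state digital behaviour for almost every quantization, provided that the rate condition (\ref{rate}) holds. For exponential rates the exceptions have packing dimension zero. No smoothness, invertibility or bound on the dimension is used.

Several restrictions should be kept in mind. The results say nothing about a prescribed value of $\theta$, such as a rational one, although termination of Algorithm 1 certifies regularity there. The sampling time and the countable set of input values must not vary with $\theta$. Nondeterministic controllers and exogenous signals are not covered, apart from the small perturbations in Definition \ref{regular}(iv). The constants in (\ref{tail}) are large and have not been optimized. Finally, the plants in Theorem \ref{sharp} are continuous discrete--time systems. We do not know whether the rate condition remains necessary for plants obtained by sampling smooth differential equations.

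\section*{Appendix: Notation}

The symbol $\|\cdot\|$ denotes the infinity norm, which is also the metric used on subsets of $\mathbb R^n$. Logarithms are natural unless a base is shown, and $\log^+t=\max\{0,\log t\}$. We write $\{t\}=t-\lfloor t\rfloor$, and $v_2(k)$ is the exponent of $2$ in the integer $k$, with $v_2(0)=\infty$. The cardinality of a finite set $A$ is $|A|$, and the length of a word $w$ is $|w|$. A factor of a word is a block of consecutive letters. For the empty word, $F_w$ is the identity. A $\mathcal{KL}$ function $\beta_p(r,t)$ is continuous, vanishes at $r=0$, is strictly increasing in $r$, and decreases to $0$ as $t\to\infty$. The upper box dimension of a bounded subset of $\mathbb R$ is $\limsup_{r\to0}\log N(r)/\log(1/r)$, where $N(r)$ is the least number of intervals of length $r$ that cover it. The packing dimension of a set is the infimum, over its countable covers by bounded sets, of the supremum of their upper box dimensions. It is stable under countable unions and is at least the Hausdorff dimension \cite{Fal}.

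\end{document}
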